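# Exact Horizon-Independent Spectral Bounds in Predictive Control and Their Sharp Finite-Horizon Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Iteration bounds for first-order methods in constrained LQR control depend on the extremal eigenvalues of the condensed primal and dual Hessians. For a controllable plant, a positive definite stage weight with any cross-term, and any positive semidefinite terminal weight, we express the best horizon-independent bounds on these eigenvalues as semidefinite programs of horizon-independent size. Stability is needed only to make the largest primal eigenvalue bounded. Our main result shows how closely each horizon attains the bounds. For a Schur-stable plant and $N>\tau/2$, both extremal primal eigenvalues are within a fraction $(\pi\tau/(2N-\tau))^2$ of the limiting spectral width from their limits. Here $\tau$ is a group delay determined by the poles alone, so one estimate covers every cost function and every scaling of it. The leading constant is optimal for every real stable minimal polynomial. For the dual Hessian we prove a relative estimate without open-loop stability. It uses the LQR closed-loop poles and an extra factor that equals one for the Riccati terminal weight. We apply the results to weight scaling and to block-diagonal preconditioning.

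## I. Introduction

An embedded predictive controller has a fixed amount of time in which to solve its quadratic program (QP). With a first-order solver, the number of iterations that must be reserved is calculated from the spectrum of a Hessian [3], [4]. That spectrum changes whenever the designer retunes the weights or alters the horizon. It is therefore useful to have bounds that hold for all horizons, and to know how much is lost by using them at one particular horizon.

McInerney, Kerrigan and Constantinides [1], extending [3] and [5], derived such bounds from the matrix symbol of a block Toeplitz operator. They assume a Schur-stable plant and a terminal weight equal to either the state weight or the solution of a Lyapunov equation. Their estimate for a cross-term is a perturbation bound that can give an infinite condition number, and their scaling theorem bounds the condition number only from below. The later paper [2] treats prestabilized plants with the Riccati terminal weight. Neither paper estimates the difference between the bounds and the eigenvalues at a given horizon.

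We improve these results in two steps. First, Theorem 1 replaces the bounds of [1, Theorems 1–4] by the exact supremum or infimum over all horizons, for any positive semidefinite terminal weight and without assuming stability. It also shows that the lower bound of [1, Theorem 1] needs correction. This step applies the required-supply construction of Willems [9]. The role of a terminal cost that dominates a negative storage function is also known from the stability theory of economic predictive control [10].

Second, Theorem 2, our main result, bounds the gap at a finite horizon for Schur-stable plants. The bound depends only on the poles, and Theorem 3 proves that its leading constant is optimal. Theorem 4 transfers it to the dual Hessian and to unstable plants, with a factor that depends on the terminal weight.

The closest work on this second step concerns Toeplitz matrices. Kac, Murdock and Szegő found the $N^{-2}$ asymptotics for a fixed scalar symbol with a nondegenerate extremum [6]. Tu, Boczar and Recht [8], building on Böttcher and Grudsky [7], gave a non-asymptotic bound for the finite-horizon gain of a single-input single-output system. Their bound involves an exponentially weighted norm of the system, and does not require it to have finite order. Ours requires finite order. It covers both ends of the spectrum, multiple inputs and non-Toeplitz Hessians, and its constant does not involve the weights.

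The proof rests on a commutator inequality for lossless systems. This is an operator counterpart of Bernstein's inequality for rational functions [11], and the commutator is a form of the time-delay operator of scattering theory [12]. We combine it with localization by sine windows, a device used for banded operators in [13]. An offset between the input and output windows handles the terminal weight.

Section II states the problem and Section III contains the spectral results. Sections IV, V and VI apply them to weight scaling, iteration bounds and preconditioning. Section VII concludes, and the longer proofs are in the Appendix.

### A. Notation

We write $X'$ for the transpose, $X^*$ for the conjugate transpose, and $\succeq$ for the semidefinite order. Norms are Euclidean or induced, and $\|x\|_Z^2:=x^*Zx$. The condition number is $\kappa(\cdot)$.

**Definition 1.** Let $A$ be Schur-stable, and let $a_1,\dots,a_d$ be the roots of its minimal polynomial, repeated according to multiplicity. Define
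$$
\tau(A):=\max_{|z|=1}\sum_{i=1}^d\frac{1-|a_i|^2}{|z-a_i|^2},\qquad 
\varepsilon_N(A):=\left(\frac{\pi\,\tau(A)}{2N-\tau(A)}\right)^2\quad\text{for }N>\tau(A)/2 .
$$

The number $\tau(A)$ is the peak group delay of the all-pass filter with poles $a_i$. If $\rho$ is the spectral radius, then $\tau(A)\le d(1+\rho)/(1-\rho)$. For real poles each summand is convex in $\operatorname{Re}z$, so the maximum occurs at $z=\pm1$.

## II. MPC Preliminaries

### A. CLQR Formulation

The constrained linear quadratic regulator (CLQR) for $x_{k+1}=Ax_k+Bu_k$, with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$, minimizes one half of
$$
\sum_{k=0}^{N-1}\begin{bmatrix}x_k\\u_k\end{bmatrix}'M\begin{bmatrix}x_k\\u_k\end{bmatrix}+x_N'Px_N,\qquad M:=\begin{bmatrix}Q&S\\S'&R\end{bmatrix},\tag{1}
$$
subject to $Eu_k\le c_u$ and $Dx_{k+1}\le c_x$ for $0\le k<N$.

For any symmetric pair $(M,P)$, let $H_N(M,P)$ be the matrix of the quadratic form (1) in $u=(u_0,\dots,u_{N-1})$ when $x_0=0$. This is the condensed primal Hessian, abbreviated $H_N$. It is linear in $(M,P)$, and $H_N(M_I,0)=I$ for $M_I:=\operatorname{diag}(0,I_m)$.

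The condensed constraint matrix $G$ satisfies
$$
G'G=H_N(M_G,P_G),\qquad M_G:=\operatorname{diag}(D'D,E'E),\quad P_G:=D'D .
$$
The dual Hessian is $H_{d,N}:=GH_N^{-1}G'$. We study
$$
\mu:=\inf_N\lambda_{\min}(H_N),\qquad L:=\sup_N\lambda_{\max}(H_N),\qquad L_d:=\sup_N\lambda_{\max}(H_{d,N}).
$$
By definition, these are the best possible horizon-independent bounds.

The condensed matrices in [1, Appendix A] pair $u_k$ with $x_{k+1}$ in the cross-term, whereas (1) pairs it with $x_k$. Lemma 1 and Theorem 2 also cover that variant, after $u_{k-1}$ is appended to the state.

### B. Solution Algorithms

The iteration bound for the Fast Gradient Method (FGM) increases with $\kappa(H_N)$ [3]. The bound for Dual Gradient Projection (DGP) increases with $\lambda_{\max}(H_{d,N})$ [4]. The latter also contains a bound on the optimal multipliers, which we do not study.

### C. Systems for the Examples

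**System 1.** This is the four-state plant of [1, System 1]. Its poles are $\pm0.5$ and $0.4\pm\sqrt{0.08}$, so $\tau(A)=208/21$.

**System 2.** This is the delay line with $x_k=(u_{k-1},u_{k-2})$, and weights $Q=P=\operatorname{diag}(1,q)$, $R=1$, $S=0$, where $q>0$.

### D. Assumptions

**Assumption 1.** The pair $(A,B)$ is controllable.

This is assumed throughout. It loses no generality when $B\ne0$, since the Hessians involve only trajectories from the origin and all data can be restricted to the reachable subspace. The restriction cannot increase $\tau(A)$.

**Assumption 2.** The weights satisfy $M\succ0$ and $P\succeq0$.

Assumption 2 and Schur-stability are used only where stated.

## III. Spectral Properties

### A. Horizon-Independent Values

For symmetric $X$, put $\Delta(X):=[A\ \ B]'X[A\ \ B]-\operatorname{diag}(X,0)$. The corresponding stage costs telescope, which gives
$$
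H_N(M,P)=H_N\big(M+\Delta(X),\,P-X\big).\tag{2}
$$
Define the cone
$$
\mathcal K:=\{(M,P):\ M+\Delta(X)\succeq0\text{ and }P\succeq X\text{ for some symmetric }X\}.
$$
Membership is a pair of linear matrix inequalities (LMIs) of orders $n+m$ and $n$. The next lemma is Willems' argument [9] in the form we need.

**Lemma 1.** For symmetric $(M,P)$, we have $H_N(M,P)\succeq0$ for every $N$ if and only if $(M,P)\in\mathcal K$. If this holds for some $P$, there is a matrix $X(M)$ such that it holds exactly for $P\succeq X(M)$.

*Proof.* Sufficiency follows from (2). For necessity, take $N\ge n$ and minimize the sum of the stage costs over inputs that steer $0$ to $x$ in $N$ steps. Since $H_N\succeq0$, the minimum is attained and equals a quadratic form $x'Y_Nx$ with $Y_N\succeq-P$. The matrix $Y_N$ does not depend on $P$.

Prefixing a zero input shows that $Y_{N+1}\preceq Y_N$, so $Y_N$ converges to some $Y\succeq-P$. Appending an input $u$ gives
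$$
(Ax+Bu)'Y_{N+1}(Ax+Bu)\le x'Y_Nx+\begin{bmatrix}x\\u\end{bmatrix}'M\begin{bmatrix}x\\u\end{bmatrix}.
$$
In the limit, $M+\Delta(-Y)\succeq0$. Both claims follow with $X(M):=-Y$. ∎

Prefixing a zero input also shows that $H_N$ is a trailing principal submatrix of $H_{N+1}$. Hence, for all symmetric weights, $\lambda_{\min}(H_N)$ is nonincreasing with limit $\mu$, and $\lambda_{\max}(H_N)$ is nondecreasing with limit $L$.

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

(a) $\mu=\max\{t:(M-tM_I,P)\in\mathcal K\}>0$.

(b) $L=\inf\{t:(tM_I-M,-P)\in\mathcal K\}$, and $L$ is finite if and only if $A$ is Schur-stable. The condition number $\kappa(H_N)$ is nondecreasing with limit $L/\mu$.

(c) $L_d=\min\{t:(tM-M_G,\,tP-P_G)\in\mathcal K\}<\infty$, and $\lambda_{\max}(H_{d,N})$ is nondecreasing with limit $L_d$.

*Proof.* We have $\lambda_{\max}(H_{d,N})=\max_{u\ne0}\|Gu\|^2/u'H_Nu$, and prefixing a zero input preserves this ratio. The three formulas are Lemma 1 applied to $H_N-tI$, $tI-H_N$ and $tH_N-G'G$.

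Assumption 2 gives
$$
u'H_Nu\ge\lambda_{\min}(M)\sum_{k<N}\big(\|x_k\|^2+\|u_k\|^2\big).\tag{3}
$$
Thus $\mu>0$. Since $Dx_{k+1}=D(Ax_k+Bu_k)$, it also follows that $L_d<\infty$.

If $A$ is Schur-stable, the input-to-state map is bounded uniformly in $N$, so $L<\infty$. Otherwise, controllability gives a $u_0$ with $\sum_k\|A^kBu_0\|^2=\infty$, and (3) gives $L=\infty$. ∎

Prestabilizing by a constant feedback only changes $A$, $M$ and $M_G$. The theorem therefore applies to prestabilized problems as well.

### B. Relation to the Matrix Symbol

Let $A$ be Schur-stable, let $P_\circ$ solve $P_\circ=A'P_\circ A+Q$, and define
$$
f(\omega):=\Psi(e^{i\omega})^*M\,\Psi(e^{i\omega}),\qquad \Psi(z):=\begin{bmatrix}(zI-A)^{-1}B\\I\end{bmatrix}.
$$
Let $f_-$ and $f_+$ be the smallest and largest eigenvalues of $f$ over all frequencies. The term $x_N'P_\circ x_N$ is the cost of continuing with zero input. Parseval's identity therefore gives
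$$
u^*H_Nu=u^*T_N(f)u+x_N^*(P-P_\circ)x_N,\tag{4}
$$
where $T_N(f)$ is the block Toeplitz matrix with symbol $f$. This holds for every $S$.

**Corollary 1.** If $A$ is Schur-stable, then $\mu\le f_-$ and $L\ge f_+$. The symbol bounds $f_-I\preceq H_N\preceq f_+I$ hold for every $N$ if and only if
$$
X(M-f_-M_I)\preceq P\preceq-X(f_+M_I-M).
$$
This matrix interval contains $P_\circ$.

*Proof.* Take $u_k=N^{-1/2}e^{i\omega k}\xi$ with $\|\xi\|=1$. Then $x_N\to0$, so (4) and Fejér's theorem give
$$
u^*H_Nu\to\xi^*f(\omega)\xi.\tag{5}
$$
This proves the first claim. By (4), the symbol bounds hold for $P=P_\circ$. Lemma 1 then identifies all other valid $P$. ∎

The choice $P=Q$ can lie outside this interval. For System 2,
$$
H_N=\operatorname{diag}(2+q,\dots,2+q,2),\qquad f\equiv2+q .
$$
The symbol predicts a condition number of one, but $\kappa(H_N)=1+q/2$ for all $N\ge2$. Thus the lower bound in [1, Theorem 1(a)] and the limit in [1, Theorem 1(b)] fail in general. The upper bound remains valid, because $Q\preceq P_\circ$.

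### C. Primal Hessian at a Finite Horizon

We now state the main result.

**Theorem 2.** Let $(A,B)$ be controllable with $A$ Schur-stable, and let $M$ and $P$ be any symmetric matrices. For every $N>\tau(A)/2$,
$$
\begin{aligned}
0&\le\lambda_{\min}(H_N)-\mu\le\varepsilon_N(A)\,(L-\mu),\\
0&\le L-\lambda_{\max}(H_N)\le\varepsilon_N(A)\,(L-\mu).
\end{aligned}
$$

*Proof.* See Appendix B. ∎

The factor $\varepsilon_N(A)$ does not depend on $B$, on the weights, or on the conditioning of the eigenvectors of $A$. A fraction $\epsilon$ of the spectral width is guaranteed once
$$
N\ge\frac{\tau(A)}2\left(1+\frac{\pi}{\sqrt\epsilon}\right).
$$
For System 1, every $N\ge161$ gives $\epsilon=0.01$, whatever the cost function.

The theorem also applies to the problem of [8]. Let $\mathcal G$ be a stable transfer matrix with realization $(A,B,C,F)$, and take $M=[C\ \ F]'[C\ \ F]$ and $P=0$. Then $\mu\ge0$, while (4) and Corollary 1 give $L=\|\mathcal G\|_{H_\infty}^2$. The squared $N$-step gain is therefore at least $(1-\varepsilon_N(A))\|\mathcal G\|_{H_\infty}^2$.

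The estimate is informative when $N>(\pi+1)\tau(A)/2$, and a threshold proportional to $\tau(A)$ is unavoidable. A delay line of length $d$ has $\tau(A)=d$. With $M=M_I$ and $P=-I$, it has $\mu=0$ and $L=1$, but $H_N=0$ for all $N\le d$.

For long horizons, $N^2\varepsilon_N(A)\to\pi^2\tau(A)^2/4$. This constant cannot be reduced for any set of poles.

**Theorem 3.** Let $p$ be a nonconstant real monic polynomial with all roots in the open unit disc, and let $\delta\in(0,1)$. There are a real controllable plant with minimal polynomial $p$ and at most two inputs, and weights $M,P\succ0$, such that $L>\mu$ and
$$
\liminf_{N\to\infty}N^2\,\frac{\lambda_{\min}(H_N)-\mu}{L-\mu}\ \ge\ (1-\delta)\frac{\pi^2\tau(A)^2}{4}.
$$
Other positive definite weights give the same conclusion for $L-\lambda_{\max}(H_N)$. If the roots of $p$ are real, every controllable single-input plant with characteristic polynomial $p$ admits such weights.

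*Proof.* See Appendix C. ∎

### D. Dual Hessian and Unstable Plants

Under Assumption 2, let $P_\star$ be the stabilizing solution of the algebraic Riccati equation for $(A,B,M)$. Set
$$
R_\star:=R+B'P_\star B,\qquad K_\star:=R_\star^{-1}(B'P_\star A+S'),\qquad A_\star:=A-BK_\star .
$$
Let $W$ be the controllability Gramian of $(A_\star,BR_\star^{-1/2})$. Let $c_-$ and $c_+$ be the smallest and largest among $1$ and the eigenvalues of $I+W(P-P_\star)$. Put $\chi:=c_+/c_-$, so that $\chi=1$ when $P=P_\star$.

**Theorem 4.** Let Assumptions 1 and 2 hold, with $A$ not necessarily stable. Then $c_->0$, and for every $N>\tau(A_\star)/2$,
$$
\begin{aligned}
\big(1-\chi\varepsilon_N(A_\star)\big)L_d&\le\lambda_{\max}(H_{d,N})\le L_d,\\
\big(1-\chi\varepsilon_N(A_\star)\big)\lambda_{\min}(H_N)&\le\mu\le\lambda_{\min}(H_N).
\end{aligned}
$$

*Proof.* Use the invertible change of input $v_k=R_\star^{1/2}(u_k+K_\star x_k)$. The plant becomes $(A_\star,BR_\star^{-1/2})$. The Riccati equation reads $M+\Delta(P_\star)=[K_\star\ \ I]'R_\star[K_\star\ \ I]$, so (2) gives
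$$
u'H_Nu=\|v\|^2+x_N'(P-P_\star)x_N .
$$
The $N$-step Gramian satisfies $W_N\preceq W$. Hence $\|W^{-1/2}x_N\|\le\|v\|$, and
$$
c_-\|v\|^2\le u'H_Nu\le c_+\|v\|^2 .
$$
By (3), $u'H_Nu\ge c\|v\|^2$ for some $c>0$ independent of $N$. Each eigenvalue of $I+W_N(P-P_\star)$ is either $1$ or an eigenvalue of this form in $v$. Letting $N\to\infty$ gives $c_-\ge\min\{1,c\}>0$.

Let $F_N$ be the matrix of $L_d\,u'H_Nu-\|Gu\|^2$ in the variable $v$. It is a Hessian of the form (1) for the new, stable plant, and $0\preceq F_N\preceq L_dc_+I$. A maximizer of $\|Gu\|^2/u'H_Nu$ shows that
$$
\lambda_{\min}(F_N)\le c_+\big(L_d-\lambda_{\max}(H_{d,N})\big)\to0 .
$$
Theorem 2 now supplies $v\ne0$ with
$$
v'F_Nv\le\varepsilon_N(A_\star)L_dc_+\|v\|^2\le\chi\varepsilon_N(A_\star)L_d\,u'H_Nu .
$$
Rearranging proves the first line. The second line is the case $G=I$, in which $L_d=1/\mu$. ∎

We do not claim that the dependence on $\chi$ is optimal.

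## IV. The Effect of Weight Matrix Scaling

Because the conditions in Theorem 1 are linear in the weights, they describe exactly which cost functions meet a given spectral requirement.

**Theorem 5.** Consider weights satisfying Assumption 2, and fix $\bar\kappa\ge1$ and $\bar L>0$.

(a) $\kappa(H_N)\le\bar\kappa$ for all $N$ if and only if, for some $t>0$,
$$
(M-tM_I,P)\in\mathcal K\quad\text{and}\quad(\bar\kappa tM_I-M,-P)\in\mathcal K .
$$

(b) $\lambda_{\max}(H_{d,N})\le\bar L$ for all $N$ if and only if $(\bar LM-M_G,\bar LP-P_G)\in\mathcal K$.

Both sets of weights are convex.

*Proof.* By Lemma 1, the conditions in (a) say that $tI\preceq H_N\preceq\bar\kappa tI$ for all $N$, which is sufficient. Conversely, Theorem 1(b) gives $L\le\bar\kappa\mu$, so $t=\mu$ works. Part (b) is Lemma 1 applied to $\bar LH_N-G'G$. All conditions are jointly affine in $(M,P,t)$ and the matrices $X$. ∎

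In particular, if the weights depend affinely on one parameter, its admissible values form an interval. The scaling studied in [1] has the following further properties.

**Corollary 2.** Let $A$ be Schur-stable, let $B$ have full column rank, and let $Q,R,P\succ0$ and $S=0$. Let $\mu_Q$ and $L_Q$ be the values of $\mu$ and $L$ for $(\operatorname{diag}(Q,0),P)$. For the weights $(\alpha_1Q,\alpha_2R,\alpha_1P)$ with $\alpha_1,\alpha_2>0$,
$$
\sup_N\kappa(H_N)\le\frac{\alpha_1L_Q+\alpha_2\lambda_{\max}(R)}{\alpha_1\mu_Q+\alpha_2\lambda_{\min}(R)}\le\max\Big\{\frac{L_Q}{\mu_Q},\kappa(R)\Big\}<\infty .
$$
The first inequality is an equality if $R$ is a multiple of the identity. The supremum tends to $\kappa(R)$ as $\alpha_1/\alpha_2\to0$, and to $L_Q/\mu_Q$ as $\alpha_1/\alpha_2\to\infty$.

*Proof.* The identity $Bu_k=x_{k+1}-Ax_k$ bounds $\|u\|^2$ by a constant times $\sum_{k=1}^N\|x_k\|^2$, so $\mu_Q>0$. The remaining claims follow from Weyl's inequalities, applied uniformly in $N$ to
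$$
H_N=\alpha_1H_N(\operatorname{diag}(Q,0),P)+\alpha_2I_N\otimes R .\qquad∎
$$

For $R=\operatorname{diag}(1,r)$ with $r\ge1$ and $\alpha_1/\alpha_2\to0$, the lower bound of [1, Theorem 6] tends to $1+2(r-1)/(r+1)<3$. The true limit is $r$.

## V. Computational Complexity

### A. Fast Gradient Method

With the tolerances adopted in [1, Section V], the FGM iteration bound is $\lceil2\sqrt{\kappa(H_N)}-2\rceil$. It fits within a budget of $b$ iterations at every horizon exactly when Theorem 5(a) holds with $\bar\kappa=(1+b/2)^2$. An iteration budget is thus a convex constraint on the weights.

For a Schur-stable plant under Assumption 2, Theorems 2 and 4 give
$$
\big(1-\varepsilon_N(A)\big)\big(1-\chi\varepsilon_N(A_\star)\big)\frac L\mu\le\kappa(H_N)\le\frac L\mu,
$$
whenever both factors on the left are defined and positive. This limits the saving available from recomputing the iteration bound for one horizon.

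### B. Dual Gradient Projection

The value $L_d$ is the smallest Lipschitz constant of the dual gradient that is valid at every horizon. With the Riccati terminal weight, the constant at horizon $N$ is at least $(1-\varepsilon_N(A_\star))L_d$, even for an unstable plant.

Both comparisons concern iteration bounds. A particular QP may be solved in fewer iterations.

## VI. Preconditioning

### A. Preconditioner Design

Let $A$ be Schur-stable and let Assumption 2 hold. Let $\mathcal D$ be the space of all symmetric $m\times m$ matrices, or of all diagonal ones. Define $\kappa_\star$ as the least number such that some $\Omega\in\mathcal D$ satisfies
$$
I_N\otimes\Omega\preceq H_N\preceq\kappa_\star I_N\otimes\Omega\quad\text{for every }N .
$$
By Lemma 1, it is obtained from one semidefinite program:
$$
\frac1{\kappa_\star}=\max\Big\{t:\ \Omega\in\mathcal D,\ \ \big(M-\operatorname{diag}(0,\Omega),P\big)\in\mathcal K,\ \ \big(\operatorname{diag}(0,\Omega)-tM,-tP\big)\in\mathcal K\Big\}.\tag{6}
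$$
The maximum is positive because $0<\mu\le L<\infty$. It is attained because $\mathcal K$ is closed by Lemma 1 and $tH_1\preceq\Omega\preceq H_1$.

### B. Analysis of the Preconditioned Hessian

A preconditioner designed for one horizon, as in [3], may use a different block at every stage. For the Lyapunov terminal weight, this freedom gains little.

**Theorem 6.** In the setting above, let $P=P_\circ$. Suppose that positive definite $\Omega_0,\dots,\Omega_{N-1}\in\mathcal D$ satisfy $\operatorname{diag}(\Omega_k)\preceq H_N\preceq\bar\kappa\operatorname{diag}(\Omega_k)$. Then
$$
\frac{\bar\kappa-1}{\bar\kappa+1}\ \ge\ \left(1-\frac{\pi^2\tau(A)^2}{2N^2}\right)\frac{\kappa_\star-1}{\kappa_\star+1}.
$$

*Proof.* See Appendix D. ∎

For $S=0$, the closed-form preconditioner of [1, Corollary 3] and [2] uses the block $f_0=R+B'P_\circ B$, which is the mean of $f$. It matched the optimal design in their examples, but this does not hold in general.

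**Proposition 1.** In the setting of Theorem 6, let $S=0$ and let $\mathcal D$ contain all symmetric matrices. The block $f_0$ gives condition number at most $\kappa_\star^2$ at every horizon. For every $c>0$, there are problems in which $\kappa_\star$ is arbitrarily close to $1+c$ and the limiting condition number with $f_0$ is arbitrarily close to $(1+c)^2$.

*Proof.* By Corollary 1, an optimal $\Omega$ satisfies $\Omega\preceq f\preceq\kappa_\star\Omega$. Averaging gives the same bounds for $f_0$. Hence $f_0/\kappa_\star\preceq f\preceq\kappa_\star f_0$.

For the second claim, take $R=I$ and $Q=C'C$ for a minimal realization of
$$
\sqrt c\,\operatorname{diag}\Big(\frac{1-a}{z-a},\ \frac{\sqrt a\,(z-1)}{z(z-a)}\Big),\qquad0<a<1 .
$$
Then $f=\operatorname{diag}(1+cg,\ 1+c(1-g))$, where $g=(1-a)^2/|e^{i\omega}-a|^2$. The maximum of $g$ is one, and its minimum and mean tend to zero as $a\to1$. Thus $\kappa_\star\to1+c$ and $f_0\to\operatorname{diag}(1,1+c)$.

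At $\omega=0$, the eigenvalues of $f_0^{-1}f$ tend to $1+c$ and $1/(1+c)$. Adding a sufficiently small multiple of $I$ to $Q$ restores Assumption 2. ∎

## VII. Conclusions

The best horizon-independent spectral bounds for the CLQR are values of small semidefinite programs, for any positive definite stage weight and positive semidefinite terminal weight. For a Schur-stable plant, the poles alone determine a horizon beyond which the primal bounds are accurate to a prescribed fraction of the spectral width, for all cost functions at once. The leading constant in this estimate is optimal.

Two questions remain open here. One is whether the factor $\chi$ in Theorem 4 can be removed. The other is the optimal constant for a given multi-input pair $(A,B)$, which may be smaller than the optimal constant for its poles.

## Appendix: Proofs

Throughout, $A$ is Schur-stable and $\tau:=\tau(A)$.

### A. A Commutator Inequality

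**Lemma 2.** Let $Z=A'ZA+C'C$. For $|z|=1$ and $x\in\mathbb C^n$,
$$
\|C(I-zA)^{-1}x\|^2\le\tau\|x\|_Z^2 .
$$

*Proof.* Since the minimal polynomial annihilates $A$, each component $h$ of $C(I-zA)^{-1}x=\sum_jCA^jx\,z^j$ has the form $q(z)/\prod_i(1-a_iz)$ with $\deg q<d$. In $L^2$ of the circle with normalized measure, this space has the orthonormal Takenaka–Malmquist basis [14]
$$
e_j(z)=\frac{\sqrt{1-|a_j|^2}}{1-a_jz}\prod_{i<j}\frac{z-\bar a_i}{1-a_iz},\qquad j=1,\dots,d .
$$
Cauchy–Schwarz gives $|h(z)|^2\le\|h\|_{L^2}^2\sum_j|e_j(z)|^2\le\tau\|h\|_{L^2}^2$. Sum over the components and use $\sum_j\|CA^jx\|^2=\|x\|_Z^2$. ∎

Suppose now that $0\preceq H_N\preceq I$ for all $N$. Lemma 1 and (2) provide positive semidefinite pairs $(M_0,P_0)$ and $(M_1,P_1)$ with
$$
H_N=H_N(M_0,P_0),\qquad I-H_N=H_N(M_1,P_1)\qquad\text{for all }N.
$$
Define
$$
[C\ \ F]:=\begin{bmatrix}M_0^{1/2}\\M_1^{1/2}\end{bmatrix},\qquad U:=\begin{bmatrix}P_0^{1/2}\\P_1^{1/2}\end{bmatrix},\qquad Z:=U'U=P_0+P_1 .
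$$
Adding the two Hessians gives
$$
\sum_{k<N}\|Cx_k+Fu_k\|^2+\|x_N\|_Z^2=\sum_{k<N}\|u_k\|^2 .
$$
Subtract this identity at $N\ge n$ from the one at $N+1$. By controllability, for all real, and hence all complex, $x$ and $u$,
$$
\|Cx+Fu\|^2+\|Ax+Bu\|_Z^2=\|x\|_Z^2+\|u\|^2.\tag{7}
$$
In particular, $Z=A'ZA+C'C$. The matrix $Z$ may be singular.

Fix a horizon $\bar N$. Define $Vu:=(y_0,\dots,y_{\bar N})$, where $y_k=Cx_k+Fu_k$ for $k<\bar N$ and $y_{\bar N}=Ux_{\bar N}$. Let $\Pi$ be the orthogonal projection that keeps the upper half of each block. Then
$$
\|Vu\|=\|u\|,\qquad\|\Pi Vu\|^2=u^*H_{\bar N}u .
$$
Let $T_u$ and $T_y$ multiply block $k$ by $k$ in the input and output spaces, respectively. Note that $\Pi$ commutes with $T_y$.

**Lemma 3.** We have $\|T_yV-VT_u-\tfrac\tau2V\|\le\tau/2$. Consequently, for real $t$,
$$
\big\|Ve^{itT_u}-e^{it(T_y-\tau/2)}V\big\|\le\tau|t|/2.\tag{8}
$$

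*Proof.* Put $\Lambda:=T_yV-VT_u$. Let $\tilde x$ be the state driven by $T_uu$, and set $\zeta_k:=kx_k-\tilde x_k$. Then
$$
\zeta_0=0,\qquad\zeta_{k+1}=A\zeta_k+x_{k+1},\qquad\Lambda u=(C\zeta_0,\dots,C\zeta_{\bar N-1},U\zeta_{\bar N}).
$$
Polarizing (7) at the pairs $(x_k,u_k)$ and $(\zeta_k,0)$ gives
$$
y_k^*C\zeta_k=x_k^*Z\zeta_k-x_{k+1}^*ZA\zeta_k=x_k^*Z\zeta_k-x_{k+1}^*Z\zeta_{k+1}+\|x_{k+1}\|_Z^2 .
$$
Summing over $k<\bar N$ and adding the terminal block yields
$$
(Vu)^*\Lambda u=\sum_{k=1}^{\bar N}\|x_k\|_Z^2.\tag{9}
$$

Continue $\zeta$ by $\zeta_{k+1}=A\zeta_k$ for $k\ge\bar N$. Since $Z=A'ZA+C'C$, we have $\|\Lambda u\|^2=\sum_{k\ge0}\|C\zeta_k\|^2$. The generating function of $C\zeta_k$ is $C(I-zA)^{-1}\sum_{k=1}^{\bar N}x_kz^k$. Parseval's identity, Lemma 2 and (9) therefore give
$$
\|\Lambda u\|^2\le\tau\sum_{k=1}^{\bar N}\|x_k\|_Z^2=\tau\,(Vu)^*\Lambda u .
$$
Expanding the square shows that $\|\Lambda u-\frac\tau2Vu\|^2\le\frac{\tau^2}4\|u\|^2$, which is the first claim.

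The derivative of $e^{-it(T_y-\tau/2)}Ve^{itT_u}$ thus has norm at most $\tau/2$. Integrating gives (8). ∎

### B. Proof of Theorem 2

Stability makes $\mu$ and $L$ finite, and the case $L=\mu$ is trivial. Replacing $(M,P)$ by $(M-\mu M_I,P)/(L-\mu)$, we may assume that $\mu=0$ and $L=1$.

Take $\bar N\ge N$ and a unit eigenvector $u$ of $H_{\bar N}$ for its smallest eigenvalue. We use the notation of Appendix A.

*Step 1: the windows.* Let $\ell:=N-\tau/2$, and define
$$
w(s):=\sqrt{2/\ell}\,\sin(\pi s/\ell)\quad\text{on }[0,\ell],\qquad w(s):=0\quad\text{elsewhere}.
$$
Then $\int w^2=1$ and $\int\dot w^2=\pi^2/\ell^2$. For real $s$, put
$$
u^s:=w(T_u-s)u,\qquad y^s:=w(T_y-\tau/2-s)Vu,\qquad r^s:=Vu^s-y^s .
$$
With $\hat w(t):=\int w(s)e^{-its}ds$, we have
$$
\int r^se^{its}\,ds=\hat w(t)\big(Ve^{itT_u}-e^{it(T_y-\tau/2)}V\big)u .
$$
Plancherel's theorem and (8) give
$$
\int\|r^s\|^2ds\le\frac{\tau^2}4\int\dot w^2=\varepsilon_N(A).\tag{10}
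$$
Also $\int\|u^s\|^2ds=1$ and $\int\|\Pi y^s\|^2ds=\lambda_{\min}(H_{\bar N})$.

*Step 2: each window is a test vector for $H_N$.* We claim that
$$
\sqrt{\lambda_{\min}(H_N)}\,\|u^s\|\le\|r^s\|+\|\Pi y^s\|.\tag{11}
$$
Let $j:=\lfloor s\rfloor+1+N$. The vector $u^s$ is supported in $j-N\le k<j$. The blocks $k\ge j$ of $y^s$ vanish, because $\ell+\tau/2=N$ and $j>s+N$. If $j\le0$, then $u^s=0$ and (11) is trivial.

Otherwise, let $\Pi_j$ act as $\Pi$ on the blocks $k<j$ and as the identity on the remaining blocks. Then $\Pi_jy^s=\Pi y^s$, so
$$
\|\Pi_jVu^s\|\le\|r^s\|+\|\Pi y^s\| .
$$
It remains to show that $\lambda_{\min}(H_N)\|u^s\|^2\le\|\Pi_jVu^s\|^2$.

If $j>\bar N$, then $\Pi_j=\Pi$ and $u^s$ is supported in the last $N$ stages. The inequality holds because $H_N$ is the trailing principal submatrix of $H_{\bar N}$.

If $1\le j\le\bar N$, use $(u^s_{j-N},\dots,u^s_{j-1})$ as an input for horizon $N$, with zeros at negative indices. Evaluate its cost with the weights $(M_0,P_0)$, and let $x^s_j$ be its final state. The stage costs sum to the squared norm of the blocks $k<j$ of $\Pi Vu^s$. The terminal cost satisfies $\|x_j^s\|_{P_0}^2\le\|x_j^s\|_Z^2$. Since $u^s$ vanishes from time $j$ onwards, (7) shows that $\|x_j^s\|_Z^2$ is the squared norm of the blocks $k\ge j$ of $Vu^s$. The total cost is therefore at most $\|\Pi_jVu^s\|^2$, which proves (11).

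*Step 3: averaging.* Take $L^2$ norms in $s$ in (11). Minkowski's inequality and (10) give
$$
\sqrt{\lambda_{\min}(H_N)}\le\sqrt{\varepsilon_N(A)}+\sqrt{\lambda_{\min}(H_{\bar N})}.
$$
The last term tends to zero as $\bar N\to\infty$, proving the first estimate. Applying it to $(-M,-P)$ proves the second. ∎

### C. Proof of Theorem 3

We use the theorem of Kac, Murdock and Szegő [6, Section 5.4]. Let $f$ be a smooth real $2\pi$-periodic function that attains its minimum $0$ only at $\omega_0$ modulo $2\pi$, with $\ddot f(\omega_0)>0$. Then
$$
N^2\lambda_{\min}(T_N(f))\to\pi^2\ddot f(\omega_0)/2 .
$$

Take a controllable single-input plant with characteristic polynomial $p$ of degree $d$. Its minimal polynomial is also $p$. The entries of $p(z)\Psi(z)$ form a basis of the polynomials of degree at most $d$. Hence every $|q/p|^2$ with $\deg q\le d$ is the symbol of a Hermitian weight $M\succeq0$, which is real if $q$ is real.

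Let $\theta(z):=z^dp(1/z)/p(z)$. On the unit circle, $|\theta|=1$ and $|d\theta(e^{i\omega})/d\omega|$ equals the sum in Definition 1. Let $z_0=e^{i\omega_0}$ maximize that sum. With $z=e^{i\omega}$, put
$$
f(\omega):=(1-\delta)\frac{|\theta(z)-\theta(z_0)|^2}{4}+\delta\gamma\frac{|z-z_0|^2}{|p(z)|^2},
$$
where $\gamma>0$ is small enough that $f\le1$. This function vanishes only at $\omega_0$, and $\ddot f(\omega_0)\ge(1-\delta)\tau^2/2$.

Choose $M\succeq0$ with symbol $f$, and take $P=P_\circ$. Then $H_N=T_N(f)$, $\mu=0$ and $0<L\le1$. The quoted theorem gives the required lower bound.

If the roots of $p$ are real, choose $z_0=\pm1$, so that the weights are real. Otherwise, split the complex states and inputs into real and imaginary parts. This produces the real controllable plant $(\operatorname{diag}(A,A),\operatorname{diag}(B,B))$ with real symmetric weights. Its minimal polynomial is $p$, and its Hessian has the same eigenvalues, each repeated twice.

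For the largest eigenvalue, use $I-H_N$ instead. By Lemma 1 and (2), it also has positive semidefinite weights.

Finally, let $Y=A'YA+I$, and replace the weights by
$$
\big(M+M_I+\Delta(-\eta Y),\ P+\eta Y\big).
$$
The upper-left block of $M_I+\Delta(-\eta Y)$ is $\eta I$, its off-diagonal blocks are $O(\eta)$, and its lower-right block is $I+O(\eta)$. Both new weights are therefore positive definite for small $\eta>0$. By (2), the Hessian changes only by the addition of $I$, which leaves the ratios in the theorem unchanged. ∎

### D. Proof of Theorem 6

Let $w$ be the window of Appendix B with $\ell=N$, and define
$$
\bar\Omega:=\sum_k\Omega_k\int_k^{k+1}w^2\ \in\mathcal D .
$$
Change the input coordinates so that $\bar\Omega$ becomes $I$. This leaves $A$ unchanged. In these coordinates, $\mu=f_-$ and $L=f_+$ by Corollary 1, and $L/\mu\ge\kappa_\star$ by the definition of $\kappa_\star$. Put $\beta:=\pi^2\tau^2/(4N^2)$. We may assume that $L>\mu$ and $\beta<1/2$, since otherwise the claim is trivial.

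Choose $\omega_0$ and a unit vector $\xi$ with $\xi^*f(\omega_0)\xi=\mu$. For the normalized Hessian $(H_{\bar N}-\mu I)/(L-\mu)$ and a unit vector $u$, inequality (8) gives
$$
\|\Pi Ve^{itT_u}u\|\le\|\Pi Vu\|+\tau|t|/2 .
$$
Take $u_k=\bar N^{-1/2}e^{i\omega_0k}\xi$, let $\bar N\to\infty$, and use (5). The result is
$$
\xi^*f(\omega_0+t)\xi\le\mu+(L-\mu)\tau^2t^2/4.\tag{12}
$$

Now set $u^s_k:=w(k+s)e^{i\omega_0k}\xi$ for $0\le k<N$ and $0\le s\le1$. By the choice of $\bar\Omega$,
$$
\int_0^1(u^s)^*\operatorname{diag}(\Omega_k)\,u^s\,ds=1 .
$$
Write $f(\omega)=\sum_lf_le^{-i\omega l}$, where the coefficients are absolutely summable. Since $H_N=T_N(f)$,
$$
\begin{aligned}
\int_0^1(u^s)^*H_Nu^s\,ds&=\sum_l\xi^*f_l\xi\,e^{-i\omega_0l}\int w(s+l)w(s)\,ds\\
&=\frac1{2\pi}\int|\hat w(t)|^2\,\xi^*f(\omega_0+t)\xi\,dt .
\end{aligned}
$$
By (12), this is at most $\mu+\beta(L-\mu)$. The hypothesis therefore gives $1\le\mu+\beta(L-\mu)$. The same argument at a maximizer of $f$ gives $\bar\kappa\ge L-\beta(L-\mu)$. Hence
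$$
\bar\kappa\ge\frac{L-\beta(L-\mu)}{\mu+\beta(L-\mu)},
$$
and so
$$
\frac{\bar\kappa-1}{\bar\kappa+1}\ge(1-2\beta)\frac{L-\mu}{L+\mu}\ge(1-2\beta)\frac{\kappa_\star-1}{\kappa_\star+1}.\qquad∎
$$
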